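# Composite Cumulant Test and the Detection Boundary for Dense Random Mean Differences in High-Dimensional Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the two-sample mean problem for normal data with bounded variances and arbitrary unknown correlation, when the dimension $p$ is a power of the sample size $n$. The coordinates of the mean difference are small, bounded, independent and identically distributed. Each carries an effect with probability $p^{-\beta}$, $0\le\beta<1/2$, and the effects are symmetric or nonnegative if $\beta>0$. We find the exact exponent of the minimax detection boundary. Up to factors $p^{o(1)}$, detection is possible exactly when, for some $d\ge2$, the $d$th cumulant of the coordinates of $\sqrt n(\mu_1-\mu_2)$ exceeds $n^{-(d-1)/2}+p^{-1/2}$ in absolute value. The boundary can have infinitely many phases. A randomized polynomial-time test attains it without knowing the law of the effects. When $\beta=0$, the effects are skewed and $p=n^a$ with $a>3/2$, every orthogonally invariant test misses the boundary by a power of $n$.

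**Keywords:** high dimension; Hotelling's T-square test; unknown correlation; cumulants; detection boundary

**2010 Mathematics Subject Classification:** 62H15; 62C20

## §1. Introduction

Let $\{X_{il}:l=1,\ldots,n_i\}$ $(i=1,2)$ be independent samples from $\mathrm N_p(\mu_i,\Sigma_i)$. We test

$$H_0:\mu_1=\mu_2\longleftrightarrow H_1:\mu_1\ne\mu_2 \tag{1}$$

when $p$ and $n=n_1+n_2$ both diverge. Hotelling's test [1] makes full use of the correlation between variables, but it needs $p<n$.

Bai and Saranadasa [2], Chen and Qin [3] and Srivastava and Du [4] avoid this restriction by leaving the correlation out of the quadratic form. Li [5] restores part of it by pooling all bivariate Hotelling statistics, and calculates a power gain under equal correlations. Hu et al. [6] pool only the strongly correlated pairs. Random projections [7] and ridge regularization [8] serve the same purpose, and both have been assessed against randomly drawn mean differences. Wang and Xu [9] calibrate a quadratic statistic under arbitrary covariances, and [10] compares covariance-adjusted tests with known-covariance benchmarks in spiked models.

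Detection boundaries are known for independent coordinates [11, 12] and for several structured forms of dependence. These include polynomially decaying correlation [13], an unknown bandable covariance [14] and equal correlation [15].

These works lead to a basic question. If many means differ slightly and nothing is known about the correlation, how small a difference can any test detect? To our knowledge this boundary has not been determined. We determine its exponent for every polynomial relation between $n$ and $p$, for normal data with bounded variances and independent and identically distributed (i.i.d.) effects (Assumptions 1 and 2).

The answer is given in Theorem 8. Unknown correlation masks the $d$th cumulant of the effects up to the level $n^{-(d-1)/2}$ and no further, while sampling error masks every cumulant up to $p^{-1/2}$. For example, suppose that each mean is shifted by the same amount with probability $1/4$. Orthogonally invariant tests, such as those in [2, 3], cannot uniformly detect shifts below $n^{-3/4}$, however large a power of $n$ the dimension is. The optimal rate is $n^{-5/6}$ at $p=n^2$ and $n^{-7/8}$ at $p=n^3$, and it approaches $n^{-1}$ for higher powers.

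We attain the boundary with a composite cumulant (CC) test. It treats the variables as a cloud of $p$ points and fits a polynomial to the log-density of the smoothed cloud. The matching lower bound rests on a construction of high-dimensional distributions whose cumulant tensors can be prescribed almost exactly.

Several ingredients are borrowed. Efron [16] studied how correlation distorts the empirical distribution of test statistics. Our fitting criterion is a penalized form of denoising score matching [17, 18], and its link with cumulants comes from Tweedie's formula [19]. Calibration uses the rotational symmetry of normal samples, as in [20]. The lower bound uses the Edgeworth operator [21] and is related in spirit to moment matching [22].

We write $\eta_i=n_i/n$, $\Sigma=(\sigma_{jk})=\Sigma_1/\eta_1+\Sigma_2/\eta_2$, $\theta=\sqrt n(\mu_1-\mu_2)$ and $L=\log p$. The $d$th cumulant is $\kappa_d$. For vectors and tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\partial_u=u\cdot\nabla$. Proofs are given in the appendices.

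## §2. Composite Cumulant Test

Put $Z_0=\sqrt n(\overline X_1-\overline X_2)$ and $m=\lfloor\{\min(n_1,n_2)-1\}/2\rfloor$. Following Scheffé [23], take orthonormal contrasts $C_{i1},\ldots,C_{i,2m}$ of the observations in sample $i$, and set $Z_l=C_{1l}/\sqrt{\eta_1}+C_{2l}/\sqrt{\eta_2}$. Then $Z_0\sim\mathrm N(\theta,\Sigma)$ and $Z_1,\ldots,Z_{2m}\sim\mathrm N(0,\Sigma)$ are independent.

For a degree $d\ge2$, let

$$b=L^{-2},\qquad N=N_d=\min\{m,\lfloor(b^2p)^{1/(d-1)}\rfloor\}.$$

Draw $A$ uniformly from $[0,1]$, independently of the data. Form the $N\times p$ matrix with rows

$$AZ_0+\sqrt{1-A^2}\,Z_1,\quad Z_2,\ \ldots,\ Z_N,$$

and let $y_j\in\mathbb R^N$ be $b$ times its $j$th column. Thus

$$y_j=b\xi_j+bA\theta_je_1, \tag{2}$$

where the matrix $(\xi_1,\ldots,\xi_p)$ has i.i.d. $\mathrm N(0,\Sigma)$ rows and is independent of $A$.

Consider polynomials on $\mathbb R^N$ of degree at most $d$, modulo constants. Write them as $P(x)=\sum_{k=1}^d\langle P_{[k]},x^{\otimes k}\rangle$ with symmetric tensors $P_{[k]}$, and put

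$$J(P,Q)=\sum_{k=1}^dN^{k-d}\langle P_{[k]},Q_{[k]}\rangle .$$

With $g\sim\mathrm N(0,I_N)$, let $\widehat P$ be the unique minimizer of

$$\frac1p\sum_{j=1}^p\mathsf E_g|\nabla P(y_j+g)-y_j|^2+J(P,P). \tag{3}$$

Let $\Pi$ be the orthogonal projection onto the traceless symmetric tensors of order $d$, which correspond to harmonic polynomials. This space has dimension $\nu=\binom{N+d-1}{d}-\binom{N+d-3}{d-2}$. For a unit vector $u$, put

$$\omega=|\Pi u^{\otimes d}|,\qquad \ell_u(P)=\omega^{-1}\langle P_{[d]},\Pi u^{\otimes d}\rangle .$$

The number $\omega$ does not depend on $u$. Pairing $e_1^{\otimes d}$ with the traceless tensor $\mathrm{Re}(e_1+\mathrm ie_2)^{\otimes d}$ shows that $\omega\ge2^{-d/2}$.

The CC statistic is

$$T=\sum_{2\le d\le L,\ N_d\ge3}T_d,\qquad T_d=\frac{\nu}{N}\,\ell_{e_1}(\widehat P)^2,$$

and the test rejects $H_0$ when $T>1$. For each $d$, criterion (3) is a quadratic function of at most $2N^d\le2pn$ unknowns, with coefficients given by explicit normal moments. Hence $T$ can be computed with polynomially many arithmetic operations.

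The case $d=2$ is familiar. If the linear term is omitted, then $\widehat P_{[2]}=2C(4C+5I)^{-1}$ with $C=p^{-1}\sum_jy_jy_j^\top$. Its $(1,1)$ entry is an increasing function of a ridge-regularized Hotelling statistic. The higher degrees make a similar correlation adjustment to the skewness, kurtosis and further cumulants of the coordinates of $Z_0$.

There is also a *standardized* CC test. It first divides variable $j$ by $\widehat\sigma_j$, where $\widehat\sigma_j^2=m^{-1}\sum_{l=m+1}^{2m}Z_{lj}^2$. This version is unchanged by positive rescaling of the variables, a property emphasized in [5].

## §3. Asymptotics of the CC Test

**Assumption 1** The samples are normal, $\eta_1$ and $\eta_2$ are bounded away from zero, and $\log n/\log p\to\gamma\in(0,\infty)$ as $p\to\infty$. The matrices $\Sigma_1,\Sigma_2$ are arbitrary subject to $\max_j\sigma_{jj}\le1$.

**Assumption 2** Under the alternative, $\theta_j=\tau w_j$. The $w_j$ are i.i.d., independent of the sampling errors, with law $(1-\varepsilon)\delta_0+\varepsilon F$. Here

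$$\tau=p^{-r},\qquad\varepsilon=p^{-\beta},\qquad r>0,\quad0\le\beta<1/2,$$

and $F$ is a fixed law on $[-1,1]$. If $\beta=0$, then $F$ is not a point mass. If $\beta>0$, then $F\ne\delta_0$, and $F$ is either symmetric or supported on $[0,1]$.

The *risk* of a test is its largest type I error plus its largest type II error. The type II error is averaged over $\theta$. Both suprema are over the covariances in Assumption 1 and over the pooled mean $\eta_1\mu_1+\eta_2\mu_2$.

Some averaging over $\theta$ is necessary. If the covariance could be chosen after $\theta$, then $\Sigma=\theta\theta^\top/\tau^2$ would leave a one-dimensional problem with signal $\tau\to0$.

For $W\sim F$, define

$$\mathcal D=\begin{cases}\{d\ge2:\kappa_d(W)\ne0\},&\beta=0,\\ \{d\ge2:\mathsf EW^d\ne0\},&\beta>0.\end{cases}$$

Since $\kappa_d(w_1)=\varepsilon\mathsf EW^d+O(\varepsilon^2)$, Assumption 2 gives, for each fixed $d\ge2$,

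$$|\kappa_d(w_1)|\asymp\varepsilon\quad(d\in\mathcal D),\qquad\kappa_d(w_1)=0\quad(d\notin\mathcal D). \tag{4}$$

Finally, put

$$\zeta_d=p^{-\min\{(d-1)\gamma,\,1\}/2},\qquad r^*=\max_{d\in\mathcal D}\frac{\min\{(d-1)\gamma,\,1\}-2\beta}{2d}. \tag{5}$$

Then $\zeta_d=p^{o(1)}(n^{-(d-1)/2}+p^{-1/2})$. The maximum in (5) is attained and is positive.

### 3.1 Size of the Test

**Lemma 3** Under Assumption 1 and $H_0$, we have $\mathsf ET_d\le b^2$, so the CC test has size at most $L^{-3}$. For $m\ge4$ and arbitrary positive variances, the standardized test has size at most $2L^{-3}$.

This is where the exponent $(d-1)/2$ arises. Whatever the correlation is, $|\widehat P_{[d]}|^2$ is at most of order $N$. Rotational symmetry spreads this amount evenly over about $N^d$ directions.

### 3.2 Power of the Test

The next lemma shows that the response to the $d$th cumulant is asymptotically the same for all noise configurations.

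**Lemma 4** Fix $d\ge2$, and let $n,p$ and $w_j$ be as in Assumptions 1 and 2. Let $a_j\in\mathbb R^N$ and $c_j\in\mathbb R$ be nonrandom, with

$$|a_j|\le2b\sqrt N,\qquad|c_j-1|\le L/\sqrt n .$$

Let $u$ be uniform on the unit sphere and independent of the $w_j$. Let $P_z$ minimize (3) for the points $y_j=a_j+zc_jw_ju$. Then there is a random polynomial $\pi$ of degree less than $d$ such that

$$\sup_{0<z\le b}z^{-d}\Big|\ell_u(P_z)-\pi(z)-\frac{\omega d}{1+d\cdot d!}\,\kappa_d(w_1)z^d\Big|=o_p(\varepsilon),$$

uniformly in the $a_j$ and $c_j$.

We do not need to bound $\pi$. The random factor $A$ in (2) makes it unlikely that $\pi$ cancels the leading term.

**Theorem 5** Suppose that Assumptions 1 and 2 hold and $r<r^*$.

(a) The risk of the CC test tends to zero.

(b) If instead the variances are arbitrary positive numbers and $\theta_j=\sigma_{jj}^{1/2}\tau w_j$, then both errors of the standardized CC test tend to zero, uniformly over the covariances.

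### 3.3 Lower Bound for All Tests

We represent a covariance matrix by the inner products of vectors $v_1,\ldots,v_p\in\mathbb R^{2n}$. The following lemma gives a prior on these vectors that absorbs the signal, even when the direction in which it acts is revealed.

**Lemma 6** Let $q=2n$, $\log n/\log p\to\gamma\in(0,\infty)$ and $c\in(0,1]$. Suppose that the $\theta_j$ are i.i.d., $|\theta_j|\le p^{-c}$, and

$$\kappa_d(\theta_1)=O(p^{-c}\zeta_d)\quad\text{for every fixed }d\ge2.$$

There is a random density $f$ on $\{x\in\mathbb R^q:|x|\le2\sqrt q\}$ with the following property. Let $v_1,\ldots,v_p$ be i.i.d. from $f$, given $f$. Let $u$ be a rotationally invariant random vector with $|u|\le5$, and let $u$, $\theta$ and $(f,v_1,\ldots,v_p)$ be independent. Then the total variation distance between the laws of

$$(u,v_1,\ldots,v_p)\quad\text{and}\quad(u,v_1+\theta_1u,\ldots,v_p+\theta_pu)$$

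tends to zero.

**Theorem 7** Under Assumptions 1 and 2, if $r>r^*$, then every test has risk at least $1-o(1)$. This remains true if it is known that $\Sigma_1=\Sigma_2$ and $\Sigma\succeq I/2$.

### 3.4 Detection Boundary

Theorems 5(a) and 7 together give the main result.

**Theorem 8** Under Assumptions 1 and 2, the minimax risk for (1) tends to $0$ if $r<r^*$ and to $1$ if $r>r^*$, where $r^*$ is given by (5). The CC test attains this boundary without knowledge of $\beta$, $r$ or $F$.

For $\gamma\ge1$ we obtain $r^*=1/4-\beta/2$. This is the condition $|\theta|^2\asymp\sqrt p$ familiar from independent coordinates [11]. For every $\gamma<1$, the exponent $r^*$ is strictly smaller, so unknown correlation costs a power of $p$.

## §4. A Comparison and an Example

### 4.1 Orthogonally Invariant Tests

Call a test *orthogonally invariant* if its rejection probability, given the data, is unchanged when all observations are multiplied by one orthogonal matrix. Examples are the tests of [2, 3], ridge-regularized Hotelling tests and tests based on Gaussian random projections.

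**Proposition 9** Under Assumptions 1 and 2, if $r>\gamma/4-\beta/2$, then every orthogonally invariant test has risk at least $1-o(1)$.

If $\beta=0$ and $\kappa_3(W)\ne0$, then $r^*\ge\min(2\gamma,1)/6$. This exceeds $\gamma/4$ whenever $\gamma<2/3$. All these tests are therefore suboptimal by a power of $n$ when $p=n^a$ with $a>3/2$.

### 4.2 Equal Effects on a Fixed Fraction of the Variables

Take $\beta=0$ and let $F$ be Bernoulli with success probability $1/4$. This is the equal-allocation alternative of [5] with random locations. For odds $y$, the $d$th Bernoulli cumulant is $yE_{d-1}(-y)/(1+y)^d$, where $E_{d-1}$ is an Eulerian polynomial. That polynomial is monic, with integer coefficients and constant term one, so it does not vanish at $-1/3$. Hence $\mathcal D=\{2,3,\ldots\}$. Table 1 gives the critical size $p^{-r^*}/\sqrt n$ of an individual mean difference.

**Table 1** Critical mean difference for $p=n^a$, up to factors $n^{o(1)}$

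| Range of $a$ | Optimal degree | Critical difference |
|---|---|---|
| $(0,1]$ | 2 | $n^{-1/2}p^{-1/4}$ |
| $[1,3/2]$ | 2 | $n^{-3/4}$ |
| $[3/2,2]$ | 3 | $n^{-1/2}p^{-1/6}$ |
| $[2,8/3]$ | 3 | $n^{-5/6}$ |
| $[8/3,3]$ | 4 | $n^{-1/2}p^{-1/8}$ |
| $[3,15/4]$ | 4 | $n^{-7/8}$ |

The pattern continues indefinitely. For each $d\ge2$, the rate stays at $n^{-1+1/(2d)}$ throughout $d-1\le a\le d-1/d$. It improves again once there are enough variables to make use of the next cumulant.

Our results concern exponents, and we make no claim at $r=r^*$. The tuning of the CC test is chosen for the proofs, and we have not studied its finite-sample power. The lower bound concerns effects that are i.i.d. in common units. We do not prove a matching lower bound for the exactly standardized effects of Theorem 5(b).

## Appendix A: Proofs for the CC Test

Constants $C$ in this appendix depend only on $d$.

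We use the following reduction. Let $O$ be an independent Haar orthogonal $N\times N$ matrix. Replacing each $y_j$ by $Oy_j$ and $e_1$ by $u=Oe_1$ leaves $T_d$ unchanged. The array $(O\xi_j)$ has the law of $(\xi_j)$ and is independent of $O$. So in (2) and in $T_d$ we may replace $e_1$ by an independent uniform unit vector $u$.

**Proof of Lemma 3** Under $H_0$, the polynomial $\widehat P$ is independent of $u$. Comparing it with $P=0$ in (3) gives $|\widehat P_{[d]}|^2\le p^{-1}\sum_j|y_j|^2$, whose mean is at most $b^2N$.

The orthogonal group acts irreducibly on the range of $\Pi$. Hence the unit vector $\Pi u^{\otimes d}/\omega$ has second moment matrix $\Pi/\nu$. It follows that $\mathsf E\ell_u(\widehat P)^2\le b^2N/\nu$, and Markov's inequality gives $\mathsf P(T>1)\le Lb^2=L^{-3}$.

For the standardized test, condition on the $\widehat\sigma_j$ and use $\mathsf E(\sigma_{jj}/\widehat\sigma_j^2)=m/(m-2)\le2$. □

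We next solve the one-dimensional version of (3). Let $w=w_1$, and let $g_0\sim\mathrm N(0,1)$ be independent of $w$.

**Lemma 10** There is $z_1>0$, depending only on $d$, with the following property. For complex $|z|\le z_1$, there is a polynomial $h_z$ of degree at most $d$, unique modulo constants, such that

$$\mathsf E\big[\{zw-h_z'(g_0+zw)\}\,\varphi'(g_0+zw)\big]=h_{z,[d]}\,\varphi_{[d]} \tag{6}$$

for all polynomials $\varphi$ of degree at most $d$. Its coefficients are analytic in $z$ and bounded by $C\varepsilon$, and

$$h_{z,[d]}=\frac{d}{1+d\cdot d!}\,\kappa_d(w)z^d+O(\varepsilon|z|^{d+1}). \tag{7}$$

**Proof** Equation (6) is a linear system for $h_z$. At $z=0$ its matrix is that of the positive definite form $\mathsf Eh'(g_0)\varphi'(g_0)+h_{[d]}\varphi_{[d]}$. The matrix changes by $O(|z|)$, and the inhomogeneous term is $O(\varepsilon)$. This gives existence, uniqueness, analyticity and the bound.

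Define a formal power series by

$$\psi(x)=\log\mathsf Ee^{zwx-z^2w^2/2}=\sum_{k\ge1}z^k\psi_k(x).$$

Each $\psi_k$ is a polynomial of degree at most $k$, and its coefficient of $x^k$ is $\kappa_k(w)/k!$. For any polynomial $G$,

$$\mathsf EG(g_0+zw)=\mathsf EG(g_0)e^{\psi(g_0)},\qquad\mathsf E\,zwG(g_0+zw)=\mathsf EG(g_0)\psi'(g_0)e^{\psi(g_0)}.$$

So $\psi$ makes the left side of (6) vanish as a formal series. The truncation $\widetilde h=\sum_{k\le d}z^k\psi_k$ therefore makes it $O(z^{d+1})$, while the right side becomes $z^d\kappa_d(w)\varphi_{[d]}/d!$. Consequently $h_z-\widetilde h=z^de+O(z^{d+1})$, where the polynomial $e$ satisfies

$$-\mathsf Ee'(g_0)\varphi'(g_0)=\{e_{[d]}+\kappa_d(w)/d!\}\varphi_{[d]}.$$

Take $\varphi$ to be the monic Hermite polynomial of degree $d$. The left side is then $-d\cdot d!\,e_{[d]}$, which gives the leading term of (7). Cauchy's estimates bound the remainder. □

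**Proof of Lemma 4** Since $|a_j|\le2b\sqrt N$, the event $\max_j|u\cdot a_j|\le bL$ fails with probability at most $2pe^{-L^2/8}$. All expectations over $u$ below are restricted to this event. Write

$$Y_j=a_j+g,\qquad t_j=zc_jw_j,\qquad\mathcal S=\{j:w_j\ne0\}.$$

We allow complex $z$ and complex coefficients. Dot products and $J$ are extended bilinearly, norms are Hermitian, and $J(Q)=J(Q,\overline Q)$.

*Step 1: polynomial inequalities.* For a scalar or vector polynomial $G$ of degree at most $d$, put $\|G\|_j^2=\mathsf E_g|G(Y_j)|^2$. Its Hermite expansion gives $\|\nabla G\|_j^2\le d\|G\|_j^2$. Hence, for $|t|\le1$,

$$\|G(\cdot+tu)-G\|_j\le C|t|\,\|\partial_uG\|_j\le C|t|\,\|G\|_j. \tag{8}$$

If $G$ does not depend on $u$, then also $\mathsf E_u\|\partial_uG\|_j^2\le d\|G\|_j^2/N$.

The weights in $J$ give

$$J(\partial_uQ)\le d^2J(Q)/N,\qquad\|\nabla Q\|_j^2\le CN^{d-1}J(Q). \tag{9}$$

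The second bound follows from $|\nabla Q(x)|\le\sum_kk|Q_{[k]}||x|^{k-1}$ and $\mathsf E_g|Y_j|^{2k-2}\le CN^{k-1}$.

Put $\|Q\|^2=p^{-1}\sum_j\|\nabla Q\|_j^2+J(Q)$, and let $\|\cdot\|_*$ be the dual norm. Both are Hilbert norms, and $\|\ell_u\|_*\le1$.

*Step 2: normal equations.* Define

$$B_z(P,Q)=\frac1p\sum_j\mathsf E_g\nabla P(Y_j+t_ju)\cdot\nabla Q(Y_j+t_ju)+J(P,Q).$$

The minimizer $P_z$ is characterized by

$$B_z(P_z,Q)=\frac1p\sum_j\mathsf E_g(a_j+t_ju)\cdot\nabla Q(Y_j+t_ju)\quad\text{for all }Q. \tag{10}$$

By (8), for $|z|\le1/2$,

$$|(B_z-B_0)(P,Q)|\le\frac{C|z|}p\sum_{j\in\mathcal S}\|\nabla P\|_j\|\nabla Q\|_j. \tag{11}$$

Choose $z_0<z_1$, depending only on $d$, so that this is at most $\|P\|\|Q\|/2$ on a neighbourhood of $|z|\le z_0$. There $B_z$ has an inverse of norm at most 2, and (10) extends $P_z$ analytically.

The polynomial $P_0$ depends on neither $u$ nor the $w_j$. Put $\rho_j(x)=a_j-\nabla P_0(x)$. Comparison with the zero polynomial gives

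$$\frac1p\sum_j\|\rho_j\|_j^2+J(P_0)\le4b^2N,\qquad\|P_0\|^2\le Cb^2N. \tag{12}$$

At $z=0$, equation (10) reads

$$\frac1p\sum_j\mathsf E_g\rho_j(Y_j)\cdot\nabla Q(Y_j)=J(P_0,Q). \tag{13}$$

Define $Q_z$ by $B_z(\cdot,Q_z)=\ell_u(\cdot)$. Then $\|Q_z\|\le2$, and $Q_0$ does not depend on the $w_j$. By (11), $\|Q_z-Q_0\|^2\le Cp^{-1}\sum_{j\in\mathcal S}\|\nabla Q_0\|_j^2$. Since $\mathsf P(j\in\mathcal S)\le\varepsilon$,

$$\mathsf E\|Q_z-Q_0\|^2\le C\varepsilon,\qquad\mathsf E\,\frac1p\sum_{j\in\mathcal S}\|\nabla Q_z\|_j^2\le C\varepsilon. \tag{14}$$

*Step 3: an approximate solution.* Put $H_z(x)=h_z(u\cdot x)$, so that $\ell_u(H_z)=\omega h_{z,[d]}$. We expand $B_z(P_z-P_0-H_z,Q_z)$ using (10), (13) and Taylor's formula. This gives

$$\ell_u(P_z)-\ell_u(P_0)-\omega h_{z,[d]}=\Delta_1(Q_z)+\Delta_2(Q_z)+\Delta_3(Q_z), \tag{15}$$

where

$$\begin{aligned}
\Delta_1(Q)&=-\frac1p\sum_j\mathsf E_g\{\nabla P_0(Y_j+t_ju)-\nabla P_0(Y_j)\}\cdot\nabla Q(Y_j+t_ju),\\
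\Delta_2(Q)&=\sum_{k=1}^{d-1}\frac1{k!\,p}\sum_jt_j^k\Lambda_{jk}(Q),\\
\Delta_3(Q)&=\frac1p\sum_j\Gamma_j(Q)-J(H_z,Q),
\end{aligned}$$

and

$$\Lambda_{jk}(Q)=\mathsf E_g\rho_j(Y_j)\cdot\nabla\partial_u^kQ(Y_j),\qquad
\Gamma_j(Q)=\mathsf E_g\{t_j-h_z'(u\cdot Y_j+t_j)\}\,\partial_uQ(Y_j+t_ju).$$

We bound the three terms for a fixed $z$ with $|z|=z_0$.

*The term $\Delta_1$.* By (8),

$$|\Delta_1(Q_z)|\le\frac Cp\sum_{j\in\mathcal S}\|\partial_u\nabla P_0\|_j\|\nabla Q_z\|_j.$$

Step 1 and (12) give $\mathsf E\,p^{-1}\sum_{j\in\mathcal S}\|\partial_u\nabla P_0\|_j^2\le C\varepsilon b^2$. The Cauchy–Schwarz inequality and (14) then give $\mathsf E|\Delta_1(Q_z)|\le C\varepsilon b$.

*The term $\Delta_2$.* Put $m_k=\mathsf Ew^k$, so that $|m_k|\le\varepsilon$, and write

$$t_j^k=z^k\{m_k+(c_j^k-1)m_k+c_j^k(w_j^k-m_k)\}.$$

For the first part, apply (13) to $\partial_u^kQ$. By (9) and (12),

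$$\Big|\frac{m_k}p\sum_j\Lambda_{jk}(Q)\Big|=|m_kJ(P_0,\partial_u^kQ)|\le C\varepsilon b\|Q\|.$$

By (8) and (12), the second part contributes at most $C\varepsilon(L/\sqrt n)\,b\sqrt N\,\|Q\|\le C\varepsilon bL\|Q\|$.

The third part is $z^k\Xi_k$, where $\Xi_k=p^{-1}\sum_jc_j^k(w_j^k-m_k)\Lambda_{jk}$ does not depend on $z$. Given $u$, its summands are independent and centred. By (9), $\|\Lambda_{jk}\|_*^2\le CN^{d-2}\|\rho_j\|_j^2$. Hence

$$\mathsf E\|\Xi_k\|_*^2\le C\varepsilon b^2N^{d-1}/p\le C\varepsilon b^2.$$

By (14), $\mathsf E|\Xi_k(Q_z-Q_0)|\le C\varepsilon b$. We conclude that

$$\mathsf E\Big|\Delta_2(Q_z)-\sum_{k=1}^{d-1}\frac{z^k}{k!}\Xi_k(Q_0)\Big|\le C\varepsilon bL.$$

*The term $\Delta_3$.* For a given $Q$, put $\varphi_j(s)=\mathsf E_g\{Q(Y_j)\mid u\cdot g=s\}$. This is a polynomial whose coefficient of $s^d$ is $\langle Q_{[d]},u^{\otimes d}\rangle$. By Jensen's inequality, the coefficients of $\varphi_j'$ are bounded by $C\|\nabla Q\|_j$. The mean $\overline\Gamma_j$ of $\Gamma_j$ over $w_j$ is

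$$\overline\Gamma_j(Q)=\mathsf E_{w,g_0}\big[\{zc_jw-h_z'(u\cdot a_j+g_0+zc_jw)\}\,\varphi_j'(g_0+zc_jw)\big].$$

Replacing $c_j$ by 1 changes the integrand only when $w\ne0$. Replacing $u\cdot a_j$ by 0 affects only $h_z'$, whose coefficients are $O(\varepsilon)$. Together these replacements change the value by at most $C\varepsilon bL\|\nabla Q\|_j$. After them, (6) shows that the value is $h_{z,[d]}\langle Q_{[d]},u^{\otimes d}\rangle$. Also,

$$J(H_z,Q)=h_{z,[d]}\langle Q_{[d]},u^{\otimes d}\rangle+O(\varepsilon N^{-1/2}\|Q\|).$$

Since $N$ grows like a power of $p$, it follows that

$$\|\Delta_3-\Xi\|_*\le C\varepsilon bL,\qquad\text{where }\ \Xi=\frac1p\sum_j(\Gamma_j-\overline\Gamma_j).$$

Now $|\Gamma_j(Q)|\le C(|w_j|+\varepsilon)\|\nabla Q\|_j$. Independence given $u$, together with (9) and $N^{d-1}\le b^2p$, yields

$$\mathsf E\|\Xi\|_*^2\le C\varepsilon N^{d-1}/p\le C\varepsilon b^2,\qquad\mathsf E|\Xi(Q_0)|^2\le C\varepsilon/p\le C\varepsilon^2b^2.$$

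Writing $\Xi(Q_z)=\Xi(Q_0)+\Xi(Q_z-Q_0)$ and using (14), we obtain $\mathsf E|\Delta_3(Q_z)|\le C\varepsilon bL$.

*Step 4: Taylor coefficients.* By (15) and the three bounds,

$$\ell_u(P_z)=\ell_u(P_0)+\sum_{k=1}^{d-1}\frac{z^k}{k!}\Xi_k(Q_0)+\omega h_{z,[d]}+R(z),$$

where $R$ is analytic and $\mathsf E|R(z)|\le C\varepsilon/L$ on $|z|=z_0$. The average $\overline R$ of $|R|$ over this circle is therefore $o_p(\varepsilon)$.

The $k$th Taylor coefficient of $R$ has modulus at most $\overline Rz_0^{-k}$. So the terms of $R$ of degree at least $d$ sum to at most $C\overline Rz^d$ for $0<z\le b$. Absorb the lower terms into $\pi$ and apply (7). □

**Proof of Theorem 5** Lemma 3 controls the type I error. Let $d$ attain the maximum in (5).

In part (a), take $c_j=1$. In part (b), condition on the $\widehat\sigma_j$ and take $c_j=\sigma_{jj}^{1/2}/\widehat\sigma_j$. The noise variances are then $c_j^2$. In both cases, chi-square tail bounds show that $a_j=b\xi_j$ and $c_j$ satisfy the conditions of Lemma 4 with probability tending to one, uniformly in the covariances.

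Apply Lemma 4 at $z=b\tau A$. By (4),

$$\ell_u(\widehat P)=\frac{\omega d}{1+d\cdot d!}\,\kappa_d(w_1)(b\tau)^d\{\chi(A)+o_p(1)\},$$

where $\chi$ is a monic polynomial of degree $d$ that is independent of $A$. If $|\chi(A)|\le s$, then $A$ is within $s^{1/d}$ of a root of $\chi$. This has probability at most $2ds^{1/d}$. Hence $|\ell_u(\widehat P)|\ge\varepsilon(b\tau)^d/L$ with probability tending to one.

Finally, $\nu/N\asymp N^{d-1}=p^{o(1)}\zeta_d^{-2}$. With probability tending to one, therefore,

$$T_d\ge p^{o(1)}(\varepsilon\tau^d/\zeta_d)^2=p^{2d(r^*-r)+o(1)}\to\infty.\qquad\square$$

## Appendix B: Proofs of the Lower Bounds

All polynomials in this appendix have bounded degree, and constants do not depend on $p$ or $q$. For a real polynomial on $\mathbb R^q$, put

$$[P]=q^{-1}\max_{|x|\le2\sqrt q}|P(x)|.$$

Let $\|\cdot\|_{\rm op}$ be the norm of a tensor as a multilinear form. For $|x|\le2\sqrt q$,

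$$\|\nabla^kP(x)\|_{\rm op}\le C[P]\,q^{1-k/2}. \tag{16}$$

To see this, restrict $P(\sqrt q\,\cdot)$ to the span of $x$ and the $k$ directions of differentiation, and use equivalence of norms in bounded dimension.

Let $K(t)=\sum_{d=1}^D\langle K_{[d]},t^{\otimes d}\rangle$ with symmetric $K_{[d]}$. Define $U_k^K$ by the following identity of formal series in $\lambda$:

$$e^{\lambda K(-\nabla)}e^{-|x|^2/2}=\exp\Big\{\sum_{k\ge0}\lambda^kU_k^K(x)\Big\},\qquad U_0^K=-|x|^2/2. \tag{17}$$

For $k\ge1$, $U_k^K$ is a polynomial in $x$ of degree at most $kD$, and it is a homogeneous polynomial of degree $k$ in $K$. Formally, (17) is proportional to a density with cumulant generating function $|t|^2/2+\lambda K(t)$. The next lemma shows that each term of its logarithm carries only one factor of $q$.

**Lemma 11** For every fixed $k$, $[U_k^K]\le C[K]^k$. If $[K]\le\delta$ and $[S]\le\delta$, then for $k\ge1$,

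$$[U_k^{K+S}-U_k^K]\le C\delta^{k-1}[S].$$

**Proof** Write $V=\sum_k\lambda^kU_k^K$. Differentiating (17) in $\lambda$ gives

$$\partial_\lambda V=e^{-V}K(-\nabla)e^V=\sum_{d=1}^D(-1)^d\sum_{\mathcal P}\Big\langle K_{[d]},\bigotimes_{B\in\mathcal P}\nabla^{|B|}V\Big\rangle,$$

where $\mathcal P$ runs over the partitions of $\{1,\ldots,d\}$. Thus $(k+1)U_{k+1}^K$ is a sum of boundedly many terms

$$\pm\Big\langle K_{[d]},\bigotimes_B\nabla^{|B|}U_{k_B}^K\Big\rangle,\qquad\sum_Bk_B=k.$$

A tensor $G$ of order $s$ is the sum of the $q^{s-1}$ rank-one tensors

$$e_{i_1}\otimes\cdots\otimes e_{i_{s-1}}\otimes G(e_{i_1},\ldots,e_{i_{s-1}},\cdot),$$

and each has norm at most $\|G\|_{\rm op}$. By (16), each term above is therefore bounded on the ball by

$$C[K]q^{1-d/2}\prod_Bq^{|B|-1}q^{1-|B|/2}[U_{k_B}^K]=Cq[K]\prod_B[U_{k_B}^K].$$

Induction from $[U_0^K]=2$ proves the first claim.

For the second, $s\mapsto U_k^{K+sS}$ is a polynomial of degree at most $k$ whose norm is at most $C\delta^k$ for $|s|\le\delta/[S]$. Its derivative on that interval has norm at most $C\delta^{k-1}[S]$. □

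**Proof of Lemma 6** Put $D=\lfloor1+1/\gamma\rfloor$ and $\delta=p^{-c/2}$, and fix an integer $M\ge\max(D,4/c)$. Define

$$g_K=\exp\Big(\sum_{k=0}^MU_k^K\Big),$$

and let $f_K$ be the density proportional to $g_K$ on $|x|\le2\sqrt q$. We take $f=f_K$ with

$$K(t)=\frac\delta L\sum_{d=1}^Dq^{-(d-1)/2}\langle G_d,t^{\otimes d}\rangle,$$

where the tensors $G_d$ have independent standard normal entries. A standard net bound gives $\|G_d\|_{\rm op}=O_p(\sqrt q)$. Hence $[K]\le\delta$ with probability tending to one.

Write $\kappa_d=\kappa_d(\theta_1)$, and put

$$s_0(y)=\sum_{d=1}^D\kappa_dy^d/d!,\qquad S(t)=s_0(u\cdot t).$$

The hypotheses give

$$|\kappa_d|\le p^{-c+o(1)}q^{-(d-1)/2}\quad(1\le d\le D),\qquad\kappa_d=O(p^{-1/2-c})\quad(D<d\le M). \tag{18}$$

In particular, $[S]\le\delta/\sqrt q$ for large $p$.

Given $(K,u)$, consider three ways of drawing $p$ i.i.d. points:

- under $\mathsf P_0$, from $f_K$;
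- under $\mathsf P_0'$, from $f_{K+S}$;
- under $\mathsf P_1$, as $v_j+\theta_ju$ with $v_j\sim f_K$.

*Step 1: $\mathsf P_0$ is close to $\mathsf P_0'$.* Replacing $K$ by $K+S$ shifts $G_d$ by a multiple of $u^{\otimes d}$. By (18), this shift has norm at most $p^{-c/2+o(1)}$. So the law of $(u,K,\text{points})$ under $\mathsf P_0$ and the law of $(u,K+S,\text{points})$ under $\mathsf P_0'$ are at total variation distance $o(1)$.

*Step 2: a typical set.* Define

$$E=\{x:\ |x|\le1.9\sqrt q,\ \ |\partial_uU_k^K(x)|\le\delta^kL\ \text{ for }0\le k\le M\}.$$

Suppose that $[K]\le\delta$. By Lemma 11, $g_K(x)e^{|x|^2/2}$ lies between $e^{-C\delta q}$ and $e^{C\delta q}$ on the ball. So $f_K$ gives exponentially small mass to $|x|>1.8\sqrt q$.

Under $\mathsf P_0$, the vector $u$ is independent of $K$ and the points. Since $|\nabla U_k^K|\le C\delta^k\sqrt q$, the event $|\partial_uU_k^K(v_j)|>\delta^kL/2$ has probability at most $2e^{-L^2/C}$. Thus, with $\mathsf P_0$-probability tending to one,

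$$|v_j|\le1.8\sqrt q,\qquad|\partial_uU_k^K(v_j)|\le\delta^kL/2\qquad\text{for all }j\le p,\ k\le M. \tag{19}$$

By (16), adding $\theta_ju$ changes $\partial_uU_k^K$ by at most $C\delta^k$. So all points lie in $E$ with $\mathsf P_1$-probability tending to one.

By Step 1, (19) holds under $\mathsf P_0'$, with $K+S$ in place of $K$, with probability tending to one. Lemma 11 and (16) give, for $k\ge1$,

$$|\partial_u(U_k^{K+S}-U_k^K)|\le C\sqrt q\,\delta^{k-1}[S]\le C\delta^k.$$

So all points also lie in $E$ with $\mathsf P_0'$-probability tending to one.

*Step 3: comparison of densities.* We claim that, uniformly for $[K]\le\delta$ and $x\in E$,

$$\mathsf E_\theta\,g_K(x-\theta_1u)=g_{K+S}(x)\{1+O(p^{-1/2-c/2})\}. \tag{20}$$

For complex $|\lambda|\le p^{c/4}$, put

$$a_\lambda(s)=\exp\sum_{k=0}^M\lambda^k\{U_k^K(x+su)-U_k^K(x)\}.$$

The exponent is a polynomial in $s$. Its linear coefficient is $O(L)$ because $x\in E$ and $|\lambda|\delta\le1$. Its higher coefficients are $O(1)$ by (16) and Lemma 11. Hence, for each fixed $i$,

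$$|a_\lambda^{(i)}(s)|\le CL^i\qquad(|s|\le1/L). \tag{21}$$

Define the polynomial

$$\Psi(\lambda)=\sum_{l=0}^M\frac{\lambda^l}{l!}\{s_0(-\partial_s)^la_\lambda\}(0).$$

The coefficients of $s_0$ are $O(p^{-c})$. By (21), $\Psi=1+o(1)$ uniformly on $|\lambda|\le p^{c/4}$, so $\log\Psi$ is analytic and bounded on this disc.

Differential operators with constant coefficients commute. So (17) gives the formal identity

$$\exp\sum_k\lambda^kU_k^{K+S}=e^{\lambda s_0(-\partial_u)}\exp\sum_k\lambda^kU_k^K.$$

It follows that the Taylor polynomial of $\log\Psi$ of order $M$ is $\sum_{k\le M}\lambda^k(U_k^{K+S}-U_k^K)(x)$. Cauchy's estimates and $M\ge4/c$ now give

$$g_{K+S}(x)/g_K(x)=\Psi(1)\{1+O(p^{-1})\}. \tag{22}$$

On the other hand, Taylor's formula and (21) give

$$\frac{\mathsf E_\theta\,g_K(x-\theta_1u)}{g_K(x)}=\mathsf Ea_1(-\theta_1)=\sum_{i=0}^M\frac{\mathsf E\theta_1^i}{i!}\{(-\partial_s)^ia_1\}(0)+O(p^{-1}). \tag{23}$$

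Compare the polynomials $\sum_{i\le M}\mathsf E\theta_1^i\,y^i/i!$ and $\sum_{l\le M}s_0(y)^l/l!$. By the moment–cumulant relations, their coefficients up to order $M$ differ only by monomials containing some $\kappa_d$ with $D<d\le M$. These monomials are $O(p^{-1/2-c})$ by (18). The coefficients of order greater than $M$ are $O(p^{-cM})$, because $\kappa_d=O(p^{-cd})$.

By (21), the right side of (23) is therefore $\Psi(1)+O(p^{-1/2-c/2})$. Together with (22), this proves (20).

*Step 4: $\mathsf P_0'$ is close to $\mathsf P_1$.* Fix $(K,u)$ with $[K]\le\delta$. On $E$, the densities of one point under $\mathsf P_1$ and $\mathsf P_0'$ are proportional to $\mathsf E_\theta g_K(x-\theta_1u)$ and $g_{K+S}(x)$, respectively. After both are conditioned on $E$, their ratio is $1+O(p^{-1/2-c/2})$ by (20).

The chi-square divergence of these conditioned laws is thus $O(p^{-1-c})$, and that of their $p$-fold products is $O(p^{-c})$. By Step 2, removing the conditioning costs $o(1)$ in total variation, on average over $(K,u)$. Step 1 completes the proof. □

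**Proof of Theorem 7** Put $c=\min(r-r^*,1)$. By (4) and (5), the $\theta_j$ satisfy the conditions of Lemma 6.

Take $\Sigma_1=\Sigma_2=\eta_1\eta_2\Sigma$ and pooled mean zero. An invertible linear transformation turns the data into an $n\times p$ matrix with independent rows. The first row is $\mathrm N(\theta,\Sigma)$ and the others are $\mathrm N(0,\Sigma)$.

Under both hypotheses, draw the $v_j$ as in Lemma 6, independently of $\theta$, and set

$$\Sigma=\tfrac12I_p+\frac1{8q}(v_j\cdot v_k)_{j,k\le p}. \tag{24}$$

Then $\sigma_{jj}\le1$ and $\Sigma\succeq I/2$.

Let $G$ be an independent $n\times q$ standard normal matrix, and put $u=\sqrt{8q}\,G^\top(GG^\top)^{-1}e_1$. With independent $\epsilon_j\sim\mathrm N(0,I_n/2)$, the data columns can be written as

$$\frac{Gv_j}{\sqrt{8q}}+\theta_je_1+\epsilon_j=\frac{G(v_j+\theta_ju)}{\sqrt{8q}}+\epsilon_j.$$

The vector $u$ is rotationally invariant, and $|u|^2$ is distributed as $8q/\chi^2_{n+1}$, which tends to 16 in probability. So we may condition on $|u|\le5$.

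Given $u$, the matrix $G$ is independent of the points $v_j+\theta_ju$. Hence the data are produced from $u$ and these points by the same Markov kernel under both hypotheses. By Lemma 6, the two mixture laws of the data are at total variation distance $o(1)$. Every test therefore has risk at least $1-o(1)$. □

**Proof of Proposition 9** Use (24) with i.i.d. $v_j\sim\mathrm N(0,I_q)$. Then $\max_j\sigma_{jj}\le1$ with probability tending to one. This prior is orthogonally invariant. So the average rejection probability of an invariant test depends on $\theta$ only through $s=|\theta|$; call it $\phi(s)$. Since $\Sigma\succeq I/2$, we have $|\phi(s)-\phi(s')|\le|s-s'|$.

Suppose that $s^2/p=o(n^{-1/2})$, and let $\theta'\sim\mathrm N(0,s^2I_p/p)$. Then $\mathsf E\big||\theta'|-s\big|=O(s/\sqrt p)$, so $\phi(s)=\mathsf E\phi(|\theta'|)+o(1)$.

With signal $\theta'$, and given $G$, the data columns are i.i.d. centred normal with covariance

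$$\tfrac12I_n+\frac1{8q}\Big(GG^\top+\frac{8qs^2}p\,e_1e_1^\top\Big).$$

The Schur complement $1/(GG^\top)^{-1}_{11}$ is a $\chi^2_{n+1}$ variable, independent of all entries of $GG^\top$ other than the $(1,1)$ entry. The signal shifts it by $8qs^2/p=o(\sqrt n)$, which changes its law by $o(1)$ in total variation. Hence $\phi(s)=\phi(0)+o(1)$.

If $r>\gamma/4-\beta/2$, then $|\theta|^2/p=O_p(\varepsilon\tau^2)=o_p(n^{-1/2})$, and the claim follows. □
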